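# Kernels for Counting Constraints: Concave Costs and Cardinality Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaspers and Szeider (IJCAI'11) proved that the consistency problem for AtMost-NValue has a polynomial kernel in $k$, the number of holes in the variable domains. AtMost-NValue is one of many constraints that depend only on how often each value is used. We ask which of these constraints have a polynomial kernel in $k$.

For constraints that charge a concave cost $f(i)$ for using a value $i$ times, we give a complete answer, provided that $f$ is integer-valued, polynomially bounded and efficiently computable. If $f$ is the minimum of two affine functions, there is a polynomial kernel. Otherwise there is none, unless NP ⊆ coNP/poly.

For Extended Global Cardinality constraints over a fixed family of finite cardinality sets, we consider the *steps*, that is, the differences between consecutive elements of the sets. If all steps are equal, there is a polynomial kernel, however many holes the cardinality sets have. If the problem is NP-hard and two steps differ, there is none under the same assumption, except possibly for four small sets of steps that we leave open. Both lower bounds are WK[1]-hardness results.

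## 1 Introduction

Many global constraints are *counting constraints*: whether an instantiation is legal depends only on the number of variables that take each value. AtMost-NValue bounds the number of values in use. SoftAllEqual asks for many pairs of equal variables. The Extended Global Cardinality (EGC) constraint prescribes for each value $v$ a set $D(v)$ of permitted numbers of occurrences. Consistency is NP-hard for all three [Bessière et al., 2006; Hebrard et al., 2011; Quimper et al., 2004].

These problems become easy when the variable domains are intervals. They are therefore fixed-parameter tractable in the number $k$ of holes in the domains, by an argument of Bessière et al. [2008]. Those authors also asked which intractable global constraints can be preprocessed to a small kernel.

Gaspers and Szeider [2011; 2014] answered this question for two constraints. They reduced AtMost-NValue to $O(k^2)$ variables and values. They also showed that EGC is unlikely to have a kernel polynomial in the number of holes in the sets $D(v)$.

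These two results do not show where the boundary lies. The kernel uses reduction rules specific to AtMost-NValue. The lower bound concerns a different parameter and places no restriction on the variable domains. Kernelization dichotomies are known for Boolean problems such as Min Ones SAT [Kratsch and Wahlström, 2010], but we know of none for global constraints parameterized by holes.

**Results.** We study two infinite families of counting constraints. Throughout, the parameter $k$ counts the holes in the *variable domains* only.

The first family consists of the constraints $\sum_v f(\mathrm{occ}(v))\le N$, where $\mathrm{occ}(v)$ is the number of variables taking the value $v$. The function $f$ is fixed, concave, integer-valued, polynomially bounded and efficiently computable. We prove a dichotomy (Theorems 1 and 2):

- If $f$ is the minimum of two affine functions, there is a polynomial kernel.
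- For every other such $f$, the problem is WK[1]-hard. It thus has no polynomial kernel unless NP ⊆ coNP/poly, and conjecturally no polynomial Turing kernel.

The first case amounts to AtMost-NValue with outliers, where a variable may be ignored at a fixed penalty. The second includes SoftAllEqual, and even the cost function $0,3,4,5,5,5,\dots$

The second family consists of the EGC constraints whose sets $D(v)$ come from a fixed family $\Gamma$ of finite sets. Let $S(\Gamma)$ be the set of differences between consecutive elements of members of $\Gamma$.

| $S(\Gamma)$ | Consistency, parameterized by $k$ |
|---|---|
| a subset of $\{1,2\}$ | polynomial time [Cornuéjols, 1988] |
| $\{d\}$ with $d\ge3$ | NP-hard, with a polynomial kernel (Theorem 3) |
| $\{1,3\}$, $\{2,3\}$, $\{1,2,3\}$ or $\{2,4\}$ | NP-hard, kernelization left open |
| any other set | WK[1]-hard (Theorem 4) |

For example, the cardinality set $\{0,5,10\}$ admits a polynomial kernel, while $\{0,5,9\}$ gives a WK[1]-hard problem. Theorem 3 also yields a polynomial kernel for AtMost-NValue with a fixed capacity on the values. This is the unit-job active time problem of Chang, Gabow and Khuller [2014].

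Our kernelizations are deterministic. We do not optimize their size, and for AtMost-NValue itself the earlier kernel is smaller.

## 2 Formal Background

**Kernels.** A *polynomial compression* of a parameterized problem maps, in polynomial time, an instance with parameter $k$ to an equivalent instance of some fixed language, of size $k^{O(1)}$. It is a *polynomial kernel* if the output is an instance of the original problem. If an NP-hard problem has a polynomial compression into a language in NP, then reducing that language back to the problem gives a polynomial kernel [Bodlaender et al., 2011].

A *polynomial parameter reduction* is a polynomial-time reduction that increases the parameter at most polynomially. Hermelin et al. [2015] introduced the class WK[1] and proved that finding a clique of size $\kappa$ in a graph with $\nu$ vertices, parameterized by $\kappa\log\nu$, is complete for it under such reductions. A WK[1]-hard problem has no polynomial kernel unless NP ⊆ coNP/poly. They conjecture that it has no polynomial Turing kernel either.

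**Domains.** An instance $\mathcal I$ has $n$ variables, whose domains are non-empty sets of values from an explicit list $1,\dots,m$. We write $(a,b]$ for $\{a+1,\dots,b\}$. A domain made of $j+1$ maximal intervals has $j$ *holes*. The total number of holes is $k$, and we assume $k\ge1$.

As in [Gaspers and Szeider, 2011], a maximal interval is *required* if it is the whole domain of its variable, and *optional* otherwise. A *selection* $\sigma$ picks one interval for each variable with holes. There are at most $2k$ optional intervals and at most $2^k$ selections. Each selection has at most $k$ intervals.

**Counting Constraints.** A *cost function* is a map $f:\mathbb N\to\mathbb Z$ such that both $|f(i)|$ and the time to compute $f(i)$ are polynomially bounded in $i$. It is *concave* if its *slope* $\Delta(i)=f(i+1)-f(i)$ is non-increasing.

The problem Count($f$) asks, given an integer $N$, for an instantiation with $\sum_{v=1}^m f(\mathrm{occ}(v))\le N$. AtMost-NValue has $f(i)=\min(i,1)$, and SoftAllEqual has $f(i)=-\binom i2$. Adding an affine function to $f$ changes the cost of all instantiations by the same amount.

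Let $\Gamma$ be a family of finite non-empty subsets of $\mathbb N$. In the problem EGC($\Gamma$), a set $D(v)\in\Gamma$ is listed for each value, and we ask for an instantiation with $\mathrm{occ}(v)\in D(v)$ for all $v$. The elements of $S(\Gamma)$ are the *steps* of $\Gamma$.

**Consistency.** The next two lemmas use standard arguments. The first follows the dynamic programming scheme of Baptiste [2006]; see also [Hebrard et al., 2011].

**Lemma 1.** *Count($f$) and EGC($\Gamma$) can be solved in time $2^k|\mathcal I|^{O(1)}$.*

*Proof.* View $D(v)$ as a cost with values $0$ and $\infty$. Fix a selection and sort the variables $x_1,\dots,x_n$ by right endpoint. Let $A(j,a,b,c)$ be the least cost of the values in $(a,b]$ when they receive the variables $x_i$, $i\le j$, whose left endpoint is in $(a,b]$, and $b$ has $c$ further occurrences.

If $x_j$ is not among these variables, decrease $j$. Otherwise take an optimal assignment in which the value $v$ of $x_j$ is largest. No variable with left endpoint at most $v$ takes a value above $v$, since it could swap with $x_j$. Hence $A(j,a,b,c)$ is the minimum, over $v\le b$ in the domain of $x_j$, of $A(j-1,a,v,1)+A(j-1,v,b,c)$ for $v<b$ and $A(j-1,a,b,c+1)$ for $v=b$. ∎

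**Lemma 2.** *EGC($\Gamma$) is NP-hard if $\Gamma$ has a step $d\ge3$. Count($f$) is NP-hard if $f$ is concave and not affine.*

*Proof.* Reduce from Exact Cover by $d$-Sets. Each set becomes a value, and each element becomes a variable ranging over the sets that contain it. Give every value $a$ further variables with singleton domains. Exact covers correspond to instantiations in which every value occurs $a$ or $a+d$ times.

For EGC($\Gamma$), use a set in which $a$ and $a+d$ are consecutive. For Count($f$), take $d=3$ and $a$ with $\Delta(a)>\Delta(a+2)$. After subtracting an affine function, $f$ is zero at $a$ and $a+3$ and positive in between. ∎

**Chains.** Both lower bounds use a form of monotone branching program (cf. [Meka and Zuckerman, 2013]). A *chain* of width $W$ and length $L$ consists of Boolean literals $\lambda_1,\dots,\lambda_L$ and tables of non-decreasing maps
$$\psi_1,\dots,\psi_L:\{0,\dots,2W-1\}\to\{0,\dots,W-1\},$$
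where $\psi_L$ is not identically zero. Given a truth assignment, let $b_j$ be the value of $\lambda_j$. Put $w_0=0$ and $w_j=\psi_j(2w_{j-1}+b_j)$. The chain *accepts* if $w_L\ge1$. By monotonicity, it accepts whenever there are numbers $w_j\in\{0,\dots,W-1\}$ with
$$w_0=0,\qquad w_j\le\psi_j(2w_{j-1}+b_j)\quad(1\le j\le L),\qquad w_L\ge1. \tag{1}$$

Chain-SAT asks whether some truth assignment is accepted by every chain in a given list. Its parameter is the total length of the chains.

**Lemma 3.** *Chain-SAT is WK[1]-hard.*

*Proof.* Let $R\subseteq\{0,\dots,2^\ell-1\}$. We build a chain of width $2^\ell+1$ and length $2\ell$ that accepts the bits of $x$ if and only if $x\in R$.

The first $\ell$ literals are the bits of $x$, most significant first. We put $\psi_j(t)=\min(t,2^\ell)$ for $j<\ell$ and $\psi_\ell(t)=\min(t+[t\in R],2^\ell)$. Thus $w_\ell=x+[x\in R]$.

The remaining literals are the negated bits, least significant first, with $\psi_j(t)=\lfloor(t+1)/4\rfloor$. This gives $w_j=\lfloor(w_{j-1}+b_j)/2\rfloor$, and so
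$$w_{2\ell}=\left\lfloor\frac{x+[x\in R]+(2^\ell-1-x)}{2^\ell}\right\rfloor=[x\in R].$$

Now encode each of the $\kappa$ vertices of a clique by $\lceil\log_2\nu\rceil$ bits. For every pair of them, use one chain to test adjacency. The width is $O(\nu^2)$ and the total length is $O(\kappa^2\log\nu)$. ∎

## 3 Concave Counting Constraints

A concave cost function $f$ is the minimum of two affine functions exactly when its slope is constant, then takes at most one intermediate value (once), and then is constant again. Up to an affine function, we then have $f(i)=\min(\alpha i,\beta)$ for integers $\alpha,\beta\ge0$.

For such an $f$, the optimal cost is the minimum, over all sets $P$ of values, of
$$\beta|P|+\alpha\cdot\#\{\text{variables whose domain misses }P\}.$$
We sweep over the values from left to right. The main point is that at any time only $O(k)$ positions matter for the next element of $P$, and that the same positions serve all $2^k$ selections.

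### 3.1 Kernelization Algorithm

If $2^k\le|\mathcal I|$, the algorithm solves the instance by Lemma 1. Otherwise it proceeds as follows.

It first computes multisets $U_0,\dots,U_m$. The multiset $U_0$ consists of $\beta$ copies of $m+1$, and $U_t$ is obtained from $U_{t-1}$ by three rules.

1. For each optional interval $[t,r]$, add $\alpha$ copies of $r$.
2. For each required interval $[t,r]$, repeat $\alpha$ times: add $r$, then delete a largest element.
3. Replace each copy of $t$ by $m+1$.

The *checkpoints* $0=t_0<\dots<t_p=m$ are $0$, $m$, and the numbers $\ell-1$ for the optional intervals $[\ell,r]$. The set $Q_i$ consists of $m+1$, the elements of $U_{t_i}$, and the right endpoints of the optional intervals that start at $t_i+1$.

The operation $\mathrm{Step}_t$ acts on a function $V:\{t,\dots,m+1\}\to\mathbb Z\cup\{\infty\}$. It forms
$$V'(q)=V(q)+\alpha\cdot\#\{\text{required }[t,r]:r<q\}$$
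and returns the function $\min(V'(q),V'(t)+\beta)$ on the arguments $q>t$.

Let $e_u(q)$ be $0$ for $q\le u$ and $\infty$ for $q>u$. For $u\in Q_i$ and $u'\in Q_{i+1}$, the algorithm applies $\mathrm{Step}_{t_i+1},\dots,\mathrm{Step}_{t_{i+1}}$ to $e_u$ and stores the value of the result at $u'$ as $M_i(u,u')$. It outputs the matrices $M_i$ with their index sets, the domains with holes, and the cost bound.

### 3.2 Correctness and Kernel Size

Fix a selection $\sigma$, and consider the required and the selected intervals. For $q>t$ define
$$V_t(q)=\min_{P\subseteq[1,t]}\Big(\beta|P|+\alpha\cdot\#\{[\ell,r]:\ell\le t,\ [\ell,r]\cap(P\cup\{q\})=\emptyset\}\Big).$$
Then $V_0=0$, and $V_m(m+1)$ is the optimal cost under $\sigma$.

Let $n_t(q)$ be the number of selected intervals $[t+1,r]$ with $r<q$. If $t\in P$, then every interval with $\ell\le t$ that contains $q$ also contains $t$. Distinguishing whether $t\in P$ therefore gives
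$$V_t=\mathrm{Step}_t(V_{t-1}+\alpha n_{t-1}). \tag{2}$$

**Lemma 4.** *For every selection and every $t$, there is a sub-multiset $A_t\subseteq U_t$ of size $\beta$ such that $V_t(q)-\#\{r\in A_t:r<q\}$ does not depend on $q$.*

*Proof.* Take $A_0=U_0$. In (2), each new interval $[t,r]$ adds $\alpha$ copies of $r$ to the multiset. Taking the minimum with $V'(t)+\beta$ keeps the $\beta$ smallest elements. Equivalently, we add the copies one at a time and delete a largest element after each addition. Finally, the copies of $t$ contribute a constant for $q>t$, so we replace them by $m+1$.

It remains to check that the inclusion $A\subseteq U$ is preserved. This is clear for Rules 1 and 3. In Rule 2 we have $A+r\subseteq U+r$ before the deletion. If the two maxima are equal, the same element is deleted from both. If they differ, the element deleted from $U+r$ does not occur in $A+r$. ∎

By Lemma 4, the function $\tilde V=V_{t_i}+\alpha n_{t_i}$ is non-decreasing, and $\tilde V(q)=\tilde V(q+1)$ for $q\notin Q_i$. Hence $\tilde V=\min_{u\in Q_i}(\tilde V(u)+e_u)$. Each $\mathrm{Step}_t$ commutes with taking minima and with adding constants. By induction, the optimal cost under $\sigma$ equals
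$$\min_{u_0\in Q_0,\dots,u_p\in Q_p}\ \sum_{i<p}\big(\alpha n_{t_i}(u_i)+M_i(u_i,u_{i+1})\big).$$
Whether some selection makes this at most the cost bound is an NP property of the output.

Only Rule 1 enlarges the multiset, so $|U_t|\le\beta+2\alpha k$. The output therefore has $O(k^3)$ numbers. Each of them has $O(\log|\mathcal I|)=O(k)$ bits, as the cost bound may be assumed to lie between $-1$ and $\alpha n$. Affine functions give a trivial problem, and for the others Lemma 2 turns this compression into a kernel.

**Theorem 1.** *If a cost function $f$ is the minimum of two affine functions, then Count($f$), parameterized by the number of holes in the variable domains, has a polynomial kernel.*

### 3.3 Lower Bound

For all other concave functions, we find two group sizes whose marginal costs are well separated.

**Lemma 5.** *Let $f$ be a concave cost function that is not the minimum of two affine functions. For every sufficiently large $\tau$, one can compute in time $\tau^{O(1)}$ integers $1\le\mu<B\le\tau^{O(1)}$ such that*
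$$\min\big(\Delta(0)-\Delta(\mu),\ \Delta(\mu+1)-\Delta(B+\tau)\big)>\tau\big(\Delta(B)-\Delta(B+\tau)\big).$$

*Proof.* Let $\mu_0$ be least with $\Delta(\mu_0)<\Delta(0)$. By assumption there is a $B_0$ with $\Delta(B_0)<\Delta(\mu_0+1)$. Put $B_i=B_0+i\tau$, and $\delta_i=\Delta(B_i)-\Delta(B_{i+1})$ for $i<\tau^2$. If some $\delta_i$ is zero, take $\mu=\mu_0$ and $B=B_i$.

Otherwise $1\le\delta_i\le\tau^{O(1)}$, so $\lfloor\log_2\delta_i\rfloor$ takes $O(\log\tau)$ values. For large $\tau$, it takes the same value at some indices $i_1<\dots<i_{4\tau+2}$. Take $\mu=B_{i_{2\tau+1}}$ and $B=B_{i_{4\tau+2}}$. Each term of the minimum is at least a sum of $2\tau$ of the numbers $\delta_{i_j}$, and each of these exceeds half of $\Delta(B)-\Delta(B+\tau)$. ∎

**Theorem 2.** *If a concave cost function $f$ is not the minimum of two affine functions, then Count($f$), parameterized by the number of holes in the variable domains, is WK[1]-hard.*

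*Proof.* We reduce from Chain-SAT.

*Values.* Each Boolean variable, and each position $j$ of each chain, gets a *pair* of adjacent values named false and true. Each position also gets a *region* of $2W$ consecutive values, numbered $0,\dots,2W-1$. The regions of a chain follow one another directly.

*Groups.* A *group* is a set of variables with a common domain. Each pair is the domain of a *large group* of $B$ variables. Each region is the domain of a large group of $B-\mu$ variables. Within a region, each set $\{2i,2i+1\}$ is the domain of a *small group* of $\mu$ variables.

*Tests.* A *test* is a single variable. The *weak tests* of a region have the domains $\{2i+1,2i+2\}$ for $0\le i\le W-2$, together with $\{0,\text{true}\}$ and $\{2W-1,\text{false}\}$. Here true and false belong to the pair of the same position. The *strong tests* of a chain are the following.

- For each $j$, two tests express the two clauses stating that the pair of position $j$ has the truth value of $\lambda_j$. The domain of each consists of the two pair values that satisfy the clause.
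- One test has domain $\{0,1\}$ in region $1$.
- For each $j<L$ and each $t$, one test ranges over the values above $t$ in region $j$ and the values up to $2\psi_j(t)+1$ in region $j+1$.
- One test has domain $\{t:\psi_L(t)\ge1\}$ in region $L$.

There are at most four holes per position. Let $\tau$ be at least the number of tests, and take $\mu$ and $B$ from Lemma 5. No value can occur more than $B+\tau$ times.

Subtract an affine function so that $f(0)=0$ and $\Delta(B+\tau)=0$. Then $f$ is non-decreasing on $[0,B+\tau]$, and
$$\eta:=\min(\Delta(0)-\Delta(\mu),\Delta(\mu+1))>\tau\Delta(B).$$

If a group uses two values, then by concavity we can move its members from one of them to the other without increasing the cost. So we consider only instantiations in which each group takes a single value. The large groups on the pairs then define truth values. A weak test is *active* unless its domain contains the value of such a group. Each region has exactly $W$ active tests, and each value receives at most one of them.

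We assign the following prices.

| object | price |
|---|---|
| small group | $f(\mu)$ |
| active test | $\Delta(\mu)$ |
| large group of a pair | $f(B)$ |
| large group of a region | $f(B)-f(\mu+1)$ |
| any other test | $0$ |

The total price $\Pi$ does not depend on the instantiation. We set $N=\Pi+\tau\Delta(B)$. The *excess* of a value is its cost minus the prices of the objects it receives. The total cost is $\Pi$ plus the sum of the excesses.

**Claim 1.** *Every excess is non-negative. It is at least $\eta$ if the value receives (a) a test but no group, (b) a small group and a test of price $0$ but no large group, or (c) the large group of a region but no small group.*

*Proof.* In case (a), the cost is at least $\Delta(0)$ and the price is at most $\Delta(\mu)$. In case (b), with $\epsilon\in\{0,1\}$ active tests, the price is $f(\mu+\epsilon)$ and the cost is at least $f(\mu+\epsilon+1)$. In case (c), the excess is at least
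$$f(B-\mu)+f(\mu)-f(B)=\sum_{i<\mu}\big(\Delta(i)-\Delta(B-\mu+i)\big)\ge\Delta(0)-\Delta(\mu).$$
In the remaining cases, a value without a large group has excess $0$. A value with a large group has cost at least $f(B)$ and price at most $f(B)$. ∎

Suppose the cost is at most $N$. Then (a), (b) and (c) do not occur. Thus every strong test shares its value with a large group. Every active test, and the large group of every region, shares its value with a small group.

By the clause tests, the pair of position $j$ has the truth value $b_j$ of $\lambda_j$. If $b_j=0$, the test $\{0,\text{true}\}$ is active, so the first small group takes $0$. The test $\{1,2\}$ then forces the next small group to take $2$, and so on. Symmetrically, if $b_j=1$, all small groups take odd values. The large group of region $j$ therefore takes a value $2w_{j-1}+b_j$. With $w_L=1$, the remaining strong tests give (1), so every chain accepts.

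Conversely, suppose every chain accepts some truth assignment, with states $w_j$. Set the pairs accordingly. In region $j$, put the small groups and the active tests on the values of parity $b_j$, and put the large group on $2w_{j-1}+b_j$. By monotonicity of the $\psi_j$, every other test can join a large group. Only values with a large group have positive excess, at most $\Delta(B)$ for each test they receive. So the cost is at most $N$. ∎

## 4 Extended Global Cardinality Constraints

Suppose first that every $D(v)$ is an arithmetic progression with the same difference $d$. Singletons are allowed. We express consistency by difference constraints, as is common in scheduling (see, e.g., [Dürr and Hurand, 2011]). We then show that negative cycles can be routed through a small set of nodes that does not depend on the selection.

### 4.1 Kernelization Algorithm

**Reference Solution.** The algorithm replaces each domain with holes by $[1,m]$ and solves this instance by Lemma 1. If there is no solution, it rejects. Otherwise it fixes one, the *reference*, in which each value $v$ occurs $o_v$ times.

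For $0\le a\le b\le m$, the *slack* is
$$s(a,b)=\sum_{v\in(a,b]}o_v-\#\{\text{required intervals contained in }(a,b]\}.$$
It counts the variables with reference value in $(a,b]$ whose domain is not a required interval inside $(a,b]$. Checking the contribution of each required interval gives the following.

**Property 1.** *The slack is non-negative, and $s(a,b')+s(a',b)\le s(a,b)+s(a',b')$ whenever $a\le a'\le b\le b'$.*

Let $t_\sigma(a,b)$ be the number of intervals of a selection $\sigma$ contained in $(a,b]$. The digraph $G_\sigma$ has nodes $0,\dots,m$ and the following arcs:

- a *Hall arc* $a\to b$ of weight $\lfloor(s(a,b)-t_\sigma(a,b))/d\rfloor$, for all $a<b$;
- an arc $v-1\to v$ of weight $(o_v-\min D(v))/d$, for each value $v$;
- a *back arc* $v\to v-1$ of weight $(\max D(v)-o_v)/d$, for each value $v$;
- a *return arc* $m\to0$ of weight $0$.

The *base weight* of an arc is its weight with $t_\sigma$ replaced by $0$. Put $T=2kd$. A Hall arc is *light* if its slack is less than $T$, that is, if its base weight is less than $2k$.

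**Blocks and Zones.** For each optional interval $[\ell,r]$, cut the sequence of nodes just before $\ell$ and just before $r$. This gives at most $4k+1$ *blocks*. The number $t_\sigma(a,b)$ depends only on $\sigma$ and on the blocks of $a$ and $b$, and it is zero if these coincide. A Hall arc between different blocks is *long*. The weights of all other arcs are non-negative and independent of $\sigma$.

Consider a block $K=\{K^-,\dots,K^+\}$, and a variable without holes whose reference value is in $(K^-,K^+]$. This variable *escapes left* if its domain contains $K^-$, and it *escapes right* if its domain contains $K^++1$. For $a\le b$ in $K$, let $e(a,b)$ count the escaping variables with reference value in $(a,b]$. Note that $e(a,b)\le s(a,b)$.

Define four nodes of $K$:

- $a^*$ is the least node such that fewer than $T$ variables with reference value in $(a^*,K^+]$ escape left;
- $b^*$ is the greatest node such that fewer than $T$ variables with reference value in $(K^-,b^*]$ escape right;
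- $z^-\le a^*$ is the least node with $e(z^-,a^*)\le3T$;
- $z^+\ge b^*$ is the greatest node with $e(b^*,z^+)\le3T$.

The *zone* of $K$ is the possibly empty set $\{z^-,\dots,z^+\}$. The *barriers* of $K$ are those of the pairs $(z^--1,a^*)$ and $(b^*,z^++1)$ whose nodes lie in $K$. Every barrier $(p,q)$ satisfies $e(p,q)>3T$.

**Hubs.** The algorithm designates three kinds of *hubs*.

1. The first and the last node of each block are hubs.

2. Let $(p,q)$ be a barrier of $K$, and let $\delta$ denote distance in the subgraph induced by $K$. The node $q$ is a hub. Suppose that some light Hall arc $u\to v$ inside $K$ *jumps over* $q$, meaning $u<q<v$. Let $\theta$ be the largest head of such an arc. For each $b\le p$ such that $\delta(b,a)<2k$ for some $a\ge q$, let $c(b)$ be the largest node $c\le q$ of $K$ that minimizes
$$\varphi_b(c)=d\,\delta(b,c)+s(c,\theta).$$
All nodes $c(b)$ are hubs.

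3. For blocks $K<K'$, consider the tails of the light arcs from the zone of $K$ to the zone of $K'$. Two such tails are *twins* if they have the same slack to every node in the zone of $K'$. For each class of twins, add a new hub. It has an arc of weight $0$ from each member of the class, and a copy of the members' long arcs into the zone of $K'$. This does not change the weights of walks between the original nodes.

**Output.** The *type* of a light long arc consists of its two blocks and its slack. The type and $\sigma$ determine the weight of the arc.

Consider an ordered pair of hubs and a sequence of at most two types. Among the walks between these hubs whose long arcs have exactly these types, the algorithm finds the least total weight of the other arcs. This is a shortest path computation with non-negative weights. If the result is less than $2k$, the algorithm outputs it, with the hubs and the types, as a *record*. For each optional interval $[\ell,r]$, it also outputs the variable and the blocks of the nodes $\ell-1$ and $r$. Hubs, blocks and variables with holes are numbered consecutively.

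Given $\sigma$, each record defines an arc between two hubs, whose weight is that of the recorded walk. Call the resulting digraph $H_\sigma$.

### 4.2 Correctness and Kernel Size

**Lemma 6.** *The instance restricted to $\sigma$ is consistent if and only if $G_\sigma$ has no negative cycle. If $G_\sigma$ has a negative cycle, then it has a negative closed walk of base weight less than $2k$.*

*Proof.* Write the number of occurrences of $v$ as $o_v+d(Z_v-Z_{v-1})$ with integers $Z_0,\dots,Z_m$. By Hall's theorem, non-negative occurrence numbers are realizable if and only if they sum to $n$ and each interval gets at least as many occurrences as it contains domains. These conditions, and membership in the sets $D(v)$, say exactly that $Z_a-Z_b\le w$ for every arc $a\to b$ of weight $w$. This proves the first statement.

Call an arc $a\to b$ with $a<b$ *forward*, and say that it *covers* $(a,b]$. Its *closed weight* is its weight plus the weight of the back arcs from $b$ to $a$. We claim that some negative closed walk covers each value at most twice. This is clear if some closed weight is negative, so assume that none is.

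Let $\Omega$ be the total weight of all back arcs. A simple cycle crosses each value equally often in both directions. Its weight is therefore the sum of the closed weights of its forward arcs, minus $\Omega$ if it uses the return arc. So a negative simple cycle uses the return arc, and its forward arcs cover all values. An inclusion-minimal subcover covers each value at most twice. Join its arcs from left to right by back arcs, and add the return arc. This closed walk has no larger weight, which proves the claim.

Along such a walk the numbers $t_\sigma$ sum to at most $2k$. Its base weight thus exceeds its weight by at most $2k$. ∎

**Property 2.** *A light long arc enters $K$ at a node $b\le b^*$ and leaves $K$ at a node $a\ge a^*$. If the zone is non-empty, then $e(z^-,z^+)\le8T$.*

Indeed, the slack of a long arc entering at $b$ counts all variables in $(K^-,b]$ that escape right. Leaving arcs are symmetric. For the last statement, $(z^-,z^+]$ is covered by $(z^-,a^*]$, $(a^*,b^*]$ and $(b^*,z^+]$, which hold at most $3T$, $2T$ and $3T$ escaping variables.

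The next lemma is the core of the argument. It shows that shortest paths across a barrier can be merged according to a residue modulo $d$.

**Lemma 7.** *A barrier $(p,q)$ contributes at most $d+1$ hubs. If $b\le p$, $a\ge q$ and $\delta(b,a)<2k$, then some shortest walk from $b$ to $a$ inside the block visits one of them.*

*Proof.* All Hall arcs on a path of weight less than $2k$ inside the block are light. If no light arc jumps over $q$, the path visits $q$. So assume that $\theta$ is defined, and let $u_0\to\theta$ be a light arc jumping over $q$. Then $u_0>p$, because $e(p,q)>3T$. Every light arc of the block with tail below $q$ has its head at most $\theta$. Let $P$ be a shortest path from $b$ to $a$.

**Claim 2.** *We have $c(b)>p$.*

The path $P$ visits $u_0$ or jumps over it by an arc $u\to v$. In the first case, $\varphi_b(u_0)<2T$. In the second, Property 1 gives $s(u,\theta)\le s(u,v)+s(u_0,\theta)<2T$, so $\varphi_b(u)<3T$. On the other hand, every $c\le p$ has $\varphi_b(c)\ge e(p,q)>3T$.

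**Claim 3.** *Some shortest walk from $b$ to $a$ visits $c=c(b)$.*

Suppose $P$ jumps over $c$ by an arc $u\to v$. Property 1 gives
$$s(c,v)\le s(u,v)+s(c,\theta)-s(u,\theta). \tag{3}$$
Together with $\varphi_b(c)\le\varphi_b(u)$, this yields
$$d\,\delta(b,c)+s(c,v)\le d\,\delta(b,u)+s(u,v).$$
Divide by $d$ and round down. It follows that reaching $v$ through $c$ is no more expensive than reaching it through $u$.

**Claim 4.** *If $c=c(b)<c'=c(b')$, then $s(c,\theta)\not\equiv s(c',\theta)\pmod d$.*

Put $\gamma=d\,\delta(c,c')+s(c',\theta)-s(c,\theta)$. By the triangle inequality and the choice of $c$, we have $\gamma\ge\varphi_b(c')-\varphi_b(c)>0$.

A shortest path from $b'$ to $c'$ has weight less than $2k$ by Claim 3, and it starts below $c$ by Claim 2. If it visited $c$, we would have $\gamma=\varphi_{b'}(c')-\varphi_{b'}(c)\le0$. Hence it jumps over $c$ by a light arc $u\to v$, and
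$$d\,\delta(u,c')\ge s(u,v)-(d-1)+d\,\delta(v,c').$$
Inequality (3) holds for this arc too, so
$$\begin{aligned}\gamma&\le s(c,v)+d\,\delta(v,c')+s(c',\theta)-s(c,\theta)\\&\le d-1+d\,\delta(u,c')+s(c',\theta)-s(u,\theta)\\&=d-1+\varphi_{b'}(c')-\varphi_{b'}(u)\ \le\ d-1.\end{aligned}$$
Thus $\gamma$ is not a multiple of $d$, which proves Claim 4. The lemma follows from Claims 3 and 4. ∎

**Lemma 8.** *Each pair of blocks $K<K'$ has at most $17T^2$ classes of twins.*

*Proof.* Let $J$ be the set of variables whose domain is a required interval $[\ell,r]$ with $\ell-1$ in the zone of $K$ and $r$ in the zone of $K'$. For $a$ in the zone of $K$, let $\rho(a)$ count the members of $J$ with $\ell\le a$.

Let $a<a'$ and $\rho(a)=\rho(a')$. Then no required interval with $a<\ell\le a'$ ends in the zone of $K'$. Hence $s(a,b)-s(a',b)$ is the same for all $b$ in that zone. For the tail of a light arc, the minimum slack into the zone lies in $\{0,\dots,T-1\}$. Each value of $\rho$ thus accounts for at most $T$ classes.

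Now let $a\to b$ be a light arc between the zones, and consider the variables counted by $\rho(a)$. Fewer than $T$ of them have their reference value in $(a,b]$. Those with a smaller reference value escape right and are counted by $e(z^-,z^+)$ in $K$. Those with a larger one escape left and are counted by $e(z^-,z^+)$ in $K'$. By Property 2, $\rho(a)<17T$. ∎

**Lemma 9.** *For every selection $\sigma$, $G_\sigma$ has a negative cycle if and only if $H_\sigma$ has one.*

*Proof.* Arcs of $H_\sigma$ stand for walks, which gives one direction.

For the other, take a negative closed walk of base weight less than $2k$ from Lemma 6. It has a long arc, and all its long arcs are light. It also visits a hub, since it must return to an earlier block by an arc whose ends are hubs.

Consider a stretch between two consecutive long arcs that visits no hub. It stays in one block, and by Property 2 it runs from some $b\le b^*$ to some $a\ge a^*$. If $b<z^-$ or $a>z^+$, it crosses a barrier. Lemma 7 then replaces it by a stretch through a hub, of no larger weight. Otherwise both its ends lie in the zone.

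After these replacements, reroute every long arc between two zones through the hub of its class of twins. Then cut the walk at all visits to hubs. No piece has three long arcs, since the middle one would join two zones and would have been rerouted. Each piece has base weight less than $2k$, so it is matched by a record of no larger weight. ∎

By Lemmas 7 and 8 there are $O(k^4d^2)$ hubs, and there are $O(k^3d)$ types. So the output has size polynomial in $k+d$. By Lemmas 6 and 9, the instance is consistent if and only if some $H_\sigma$ has no negative cycle. This is an NP property of the output. For $d\ge3$ we obtain a kernel by Lemma 2. For $d\le2$ the problem is solvable in polynomial time [Cornuéjols, 1988].

**Theorem 3.** *Consistency of EGC constraints in which every $D(v)$ is an arithmetic progression with the same difference $d$ has a compression of size polynomial in $k+d$, where $k$ is the number of holes in the variable domains. In particular, EGC($\Gamma$) has a polynomial kernel in $k$ whenever $|S(\Gamma)|\le1$.*

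**Corollary 1.** *Fix $d$. Deciding whether some instantiation uses at most $N$ values, each at most $d$ times, has a polynomial kernel in the number of holes in the variable domains.*

*Proof.* We may assume $n/d\le N\le m$. Add $dN-n$ variables with domain $[1,m]$, put $D(v)=\{0,d\}$, and apply Theorem 3. The problem is polynomial for $d\le2$ and NP-hard for $d\ge3$ [Chang et al., 2014], so the compression yields a kernel. ∎

### 4.3 Lower Bound

In this subsection, $\Gamma$ has steps $g$ and $g'$ such that
$$h=\gcd(g,g')\quad\text{satisfies}\quad c:=g-h-2\ge1. \tag{4}$$
Then $h$ is a proper divisor of $g$, so $g\ge2h$.

**Switches and Reservoirs.** Take a set in $\Gamma$ with consecutive elements $a$ and $a+g$. A *switch* is a value with this cardinality set, together with $a$ variables fixed to it. We ignore these variables from now on. A switch receives either no variable or at least $g$ variables, and both $0$ and $g$ are legal. It is *used* if it receives a variable. A *$g'$-switch* is defined in the same way.

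Choose integers $x,y\ge0$ with $xg'-yg=h$. A *pool* is an interval of $x$ $g'$-switches and $y$ switches, with $yg$ variables ranging over it. It can legally receive $0$ or $h$ further variables whose domains contain it. A *reservoir* consists of $g/h$ adjacent pools. It can receive any multiple of $h$ up to $g$.

**Cells and Rows.** A *cell* consists of eight switches and two reservoirs $R_1,R_2$, in the order
$$s_1\ \ s_2\ \ u_1\ \ u_2\ \ u_3\ \ R_1\ \ y_1\ \ y_2\ \ y_3\ \ R_2.$$
Its *front* is $\{s_1,s_2\}$. A *row* is a sequence of adjacent cells numbered from $0$. Each cell has the following variables, except that $J$ is omitted in the last cell of a row.

| name | number | domain | name | number | domain |
|---|---|---|---|---|---|
| $C_1$ | $c$ | $[s_1,s_2]$ | $Q''$ | $1$ | $[u_3,y_1]$ |
| $P$ | $h$ | $[s_2,u_1]$ | $F$ | $h$ | $[R_1,y_1]$ |
| $P'$ | $2$ | $[s_2,u_2]$ | $C_3$ | $c$ | $[y_1,y_2]$ |
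| $C_2$ | $c$ | $[u_1,u_3]$ | $M$ | $h$ | $[y_2,y_3]$ |
| $Q$ | $h$ | $[u_2,y_2]$ | $F'$ | $g-2h$ | $[y_3,R_2]$ |
| $Q'$ | $1$ | $[u_3,y_2]$ | $J$ | $h$ | $[y_3,\ s_1\text{ of the next cell}]$ |

Variables that do not belong to a row, but take a value in it, are its *guests*. A cell is *late* if its front receives no guest.

**Lemma 10.** *(i) For every cell number $w$, the variables of a row can be assigned so that all its values become legal once two guests are added to $y_2$ in cell $w$, and two to one front switch of every other cell.*

*(ii) In a legal instantiation, every cell receives at least two guests. If every cell of a row receives exactly two, then one of its cells is late.*

*Proof.* (i) Use the following assignment, where $*$ marks the two guests.

- Before cell $w$: $s_2$ gets $C_1,P,*$; $u_2$ gets $C_2,P',Q$; $y_1$ gets $C_3,Q',Q'',F$; and $y_3$ gets $M,F',J$.
- In cell $w$: $s_2$ gets $C_1,P,P'$; $u_3$ gets $C_2,Q,Q',Q''$; $R_1$ gets $F$; $y_2$ gets $C_3,M,*$; and $R_2$ gets $F'$.
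- After cell $w$: $s_1$ gets $C_1$, the previous cell's $J$, and $*$; $u_1$ gets $C_2,P,P'$; $y_2$ gets $C_3,M,Q'$ and one member of $Q$; $R_1$ gets $F,Q''$ and the rest of $Q$; and $R_2$ gets $F'$.

Every used switch receives $g$ variables. Every reservoir receives $0$, $h$, $2h$ or $g-2h$.

(ii) If $s_1$ is used, it has at least $g-c-h=2$ guests. It has more than two if it receives no member of the previous cell's $J$.

Suppose $s_1$ is unused. Let $p$ count the members of $P\cup P'$ assigned beyond $s_2$. Let $q$ count the members of $Q\cup Q'\cup Q''$ assigned beyond $u_3$. The non-empty sets $C_1,C_2,C_3$ give three bounds.

1. The switch $s_2$ is used, so it has at least $p$ guests.
2. The switches $u_1,u_2,u_3$ receive $g+p-q$ variables of the row, and one of them is used. So they have at least $q-p$ guests, and more if two of them are used.
3. One of $y_1,y_2$ is used. Any used one has at least $2-q$ guests, and more unless it receives all the $q$ variables above.

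These bounds sum to $2$, which proves the first assertion.

Now let every cell have exactly two guests. Take the first cell whose $y_3$ does not receive $h$ members of $J$. It exists because the last cell has no $J$. This cell receives nothing from the previous $J$, so its $s_1$ is unused. The three bounds therefore hold with equality, and $y_3$ has no guest.

Hence $y_3$ has fewer than $g$ variables and is unused. Then $M$ forces $y_2$ to be used, and by bound 3 all the $q$ variables go to $y_2$. As $Q''$ cannot reach $y_2$, it takes $u_3$. By bound 2, $u_1$ and $u_2$ are unused, so $p=0$. By bound 1, the cell is late. ∎

The number of a late cell will store a state of a chain.

**Theorem 4.** *Suppose $\Gamma$ has at least two steps, $S(\Gamma)\not\subseteq\{1,2,3\}$ and $S(\Gamma)\ne\{2,4\}$. Then EGC($\Gamma$), parameterized by the number of holes in the variable domains, is WK[1]-hard.*

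*Proof.* Let $g$ be the largest step. If $g\ge5$, let $g'$ be any other step, so that $h\le g/2$. If $g=4$, choose a step $g'\in\{1,3\}$. In both cases (4) holds. We reduce from Chain-SAT.

*Spirals.* For a chain of width $W$ and length $L$ we build a *spiral*. It has rows $1,\dots,L$, where row $j$ has $n_j$ cells, with $n_1=1$ and $n_j=W$ otherwise. It also has *sites* $1,\dots,L$, each a switch with $g-1$ further variables fixed to it. Its *centre* is a switch with $g-2$ further variables fixed to it. Thus a site needs at least one guest, and the centre needs at least two.

Start with the centre. For $j=L,\dots,1$, attach site $j$ and then row $j$, on the left for odd $j$ and on the right for even $j$:
$$\text{row }1,\ \text{site }1,\ \text{row }3,\ \text{site }3,\ \dots,\ \text{centre},\ \dots,\ \text{site }4,\ \text{row }4,\ \text{site }2,\ \text{row }2.$$
Every row runs away from the centre, so the rows on the left are mirrored.

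The following variables serve as guests.

- Two variables range over row $1$.
- For $0\le t<2n_j$, the domain of $X_{j,t}$ is the smallest interval containing site $j$, the front of cell $\lfloor t/2\rfloor$ of row $j$, and a *target*. For $j<L$, the target is the whole cell $\psi_j(t)$ of row $j+1$. For $j=L$, it is the centre if $\psi_L(t)\ge1$, and empty otherwise.
- Each position $j$ has two *tokens*. The domain of $E_j^0$ is site $j$ and one control value. The domain of $E_j^1$ is row $j+1$ (the centre if $j=L$) and one control value.

*Control values.* We use the truth-setting ring from the hardness proof for 3-Dimensional Matching [Garey and Johnson, 1979]. A Boolean variable with $r$ occurrences gets adjacent switches $v_1,\dots,v_{2r}$. For each $i$ there are $g-2$ variables with domain $\{v_{2i-1},v_{2i}\}$ and one with domain $\{v_{2i},v_{2i+1}\}$, with indices taken cyclically.

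Let the $i$-th occurrence be $\lambda_j$. If it is positive, the control values of $E_j^0$ and $E_j^1$ are $v_{2i-1}$ and $v_{2i}$, respectively. If it is negative, they are exchanged.

Each ring switch lies in exactly $g$ domains, so it receives all of these variables or none. Hence either all odd or all even switches are used, and both choices are legal. Reading "odd" as true, we obtain a truth assignment for which $E_j^{b_j}$ is in the spiral and $E_j^{1-b_j}$ is at its control value.

Only the tokens and one variable per ring can have a hole. So $k$ is at most three times the total length of the chains.

*From acceptance to consistency.* Suppose every chain accepts, with states $w_j$. Apply Lemma 10(i) to row $j$ with $w=w_{j-1}$. For $i\ne w$, the variables $X_{j,2i}$ and $X_{j,2i+1}$ are the guests of cell $i$. The two variables ranging over row $1$ are the guests of its only cell.

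Send $X_{j,2w+1}$ to the switch $y_2$ in cell $w_j$ of row $j+1$, or to the centre if $j=L$. If $b_j=0$, send $X_{j,2w}$ there as well, and send $E_j^0$ to site $j$. If $b_j=1$, send $E_j^1$ there, and send $X_{j,2w}$ to site $j$. The domains permit this because $w_j=\psi_j(2w+b_j)$ and $w_L\ge1$. The instantiation is legal.

*From consistency to acceptance.* Take a legal instantiation and the truth assignment given by its rings. A spiral contains $2+L+2\sum_jn_j$ guests, which is exactly the minimum it needs. So each cell and the centre have two guests, and each site has one. By Lemma 10(ii), row $j$ has a late cell. Call its number $w_{j-1}$. Then $w_0=0$.

Let $j<L$. Consider the interval $I$ from the front of cell $w_{j-1}$ of row $j$ to the front of cell $w_j$ of row $j+1$, both included. These two fronts have no guests. The number of guests in $I$ is therefore
$$2w_{j-1}+2w_j+(L-j+1)+2+2\sum_{i>j+1}n_i.$$
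The following guests must lie in $I$:

- all $X_{i,t}$ with $i>j+1$;
- the $2w_j+2$ variables $X_{j+1,t}$ with $t\le2w_j+1$;
- one token for each of the $L-j$ positions after $j$;
- the token $E_j^0$, if $b_j=0$.

This leaves room for $2w_{j-1}+b_j$ other guests. Hence some $X_{j,t}$ with $0\le t\le2w_{j-1}+b_j$ takes a value outside $I$. This is possible only if $\psi_j(t)\ge w_j$. By monotonicity, $w_j\le\psi_j(2w_{j-1}+b_j)$.

For $j=L$, take the interval from the front of cell $w_{L-1}$ of row $L$ to site $L$. It holds $2w_{L-1}+1$ guests, including $E_L^0$ if $b_L=0$. So some $X_{L,t}$ with $t\le2w_{L-1}+b_L$ reaches the centre, and $\psi_L(2w_{L-1}+b_L)\ge1$. Thus (1) holds with $w_L=1$, and the chain accepts. ∎

## 5 Conclusion

Assuming NP ⊄ coNP/poly, we have determined which concave cost functions (polynomially bounded and efficiently computable) give a polynomial kernel in the number of holes in the variable domains. Up to affine terms, they are exactly those of AtMost-NValue with outliers. For EGC constraints we have found a second source of polynomial kernels, namely cardinality sets with a common step. Apart from four sets of steps, it is the only one among the NP-hard cases.

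The step sets $\{1,3\}$, $\{2,3\}$, $\{1,2,3\}$ and $\{2,4\}$ remain open. Our reduction needs two guests per cell, so that a truth value can decide how many of them must reach the next row. Condition (4) makes room for these guests, and it fails in all four cases. A second open problem is the best possible size of the kernels. In particular, the degree of the polynomial in Theorem 3 would have to be lowered considerably before the algorithm could be used in a solver.

## References

[Baptiste, 2006] P. Baptiste. Scheduling unit tasks to minimize the number of idle periods: a polynomial time algorithm for offline dynamic power management. In *SODA 06*, 2006.

[Bessière et al., 2006] C. Bessière, E. Hebrard, B. Hnich, Z. Kiziltan, and T. Walsh. Filtering algorithms for the NValue constraint. *Constraints*, 11(4):271–293, 2006.

[Bessière et al., 2008] C. Bessière, E. Hebrard, B. Hnich, Z. Kiziltan, C.-G. Quimper, and T. Walsh. The parameterized complexity of global constraints. In *AAAI 08*, pp. 235–240, 2008.

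[Bodlaender et al., 2011] H. L. Bodlaender, S. Thomassé, and A. Yeo. Kernel bounds for disjoint cycles and disjoint paths. *Theor. Comput. Sci.*, 412(35), 2011.

[Chang et al., 2014] J. Chang, H. N. Gabow, and S. Khuller. A model for minimizing active processor time. *Algorithmica*, 70(3), 2014. arXiv:1208.0312.

[Cornuéjols, 1988] G. Cornuéjols. General factors of graphs. *J. Combin. Theory Ser. B*, 45(2):185–198, 1988.

[Dürr and Hurand, 2011] C. Dürr and M. Hurand. Finding total unimodularity in optimization problems solved by linear programs. *Algorithmica*, 59(2), 2011.

[Garey and Johnson, 1979] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[Gaspers and Szeider, 2011] S. Gaspers and S. Szeider. Kernels for global constraints. In *IJCAI 11*, pp. 540–545, 2011. arXiv:1104.2541.

[Gaspers and Szeider, 2014] S. Gaspers and S. Szeider. Guarantees and limits of preprocessing in constraint satisfaction and reasoning. *Artificial Intelligence*, 216, 2014. arXiv:1406.3124.

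[Hebrard et al., 2011] E. Hebrard, D. Marx, B. O'Sullivan, and I. Razgon. Soft constraints of difference and equality. *J. Artif. Intell. Res.*, 41, 2011. arXiv:1401.3879.

[Hermelin et al., 2015] D. Hermelin, S. Kratsch, K. Sołtys, M. Wahlström, and X. Wu. A completeness theory for polynomial (Turing) kernelization. *Algorithmica*, 71(3), 2015. Preliminary version: arXiv:1110.0976.

[Kratsch and Wahlström, 2010] S. Kratsch and M. Wahlström. Preprocessing of Min Ones problems: a dichotomy. In *ICALP 10*, 2010. arXiv:0910.4518.

[Meka and Zuckerman, 2013] R. Meka and D. Zuckerman. Pseudorandom generators for polynomial threshold functions. *SIAM J. Comput.*, 42(3), 2013.

[Quimper et al., 2004] C.-G. Quimper, A. López-Ortiz, P. van Beek, and A. Golynski. Improved algorithms for the global cardinality constraint. In *CP 04*, pp. 542–556, 2004.
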